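# Risk Scores With Prescribed Effect Weights for Exposures With a Positive Lipschitz Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nutritional epidemiology, the components of a diet are reduced to one score, and many diseases are regressed on it. The slope is read as the effect of improving the diet, although it can give negative weight to the effects of some components. We show that the choice of score can repair this. Suppose that the components lie in a box and have a Lipschitz density bounded away from zero, and prescribe a positive share for each component. Then there is exactly one increasing, standard normal score whose dose–response slope equals the prescribed average of the component effects, at almost every level and for every Lipschitz risk function, monotone or not. The score uses no outcome data, is a limit of concave programs, and is stable in Hellinger distance with a dimension-free constant.

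We also treat several populations with bounded density ratios, for risks that are additive in diet and population. One formula, common to all populations, gives the analogous identity for the adjusted regression coefficient. A second common formula makes the whole standardized curve equal to the risk along an intervention that worsens no component. Additivity cannot be dropped from this last result.

**Some Key Words**: Composite exposures; Dose–response; Healthy Eating Index; Maximum principle; Negative weights; Single-index models; Standardization.

**Short title**: Risk Scores With Prescribed Weights

## 1 Introduction

We construct a one-dimensional summary of a multivariate exposure whose regression slope is a prescribed positive average of the effects of its components. The same summary works for every outcome with a Lipschitz regression function. The exposure must have a Lipschitz density, bounded away from zero on a box, but no model links the outcomes to one another.

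The question comes from the use of diet scores such as the Healthy Eating Index-2005 (HEI-2005), a sum of 12 components. Ma et al. (2017) stress that such a score is fixed in advance and then used for any disease in any population. They keep a single score but estimate it. For population $k$ and disease $\ell$, their basic model is

$$\mathrm{pr}(Y_{k\ell}=1\mid X)=H\{\beta_{0k\ell}+\beta_{1k\ell}\,m(X^{\rm T}\alpha)\},\tag{1}$$

where $H$ is the logistic distribution function. Under (1), all ways of gaining a point have the same effect, so the dose–response curve has a clear meaning.

However, their separate fits for colorectal and lung cancer give quite different weights, and (1) cannot be expected to hold for every disease. Without it, the curve merely compares people with high and low scores, and the former may be worse on some components. In the correlation matrices of their Table S.1, the sodium row sums to $-1.87$ for men and $-1.44$ for women. The sum of the standardized components is therefore negatively correlated with the sodium component. If a disease's risk fell linearly with that component and depended on nothing else, a better total would appear harmful.

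Our aim is a score whose curve keeps its meaning without (1). Let $h(x)$ be the risk at diet $x$, and let $S(x)$ be the score. Gaining score through component $j$ changes risk at the rate $\partial_jh/\partial_jS$ per point. Given shares $\pi_j>0$ that sum to one, we ask that

$$\frac{d}{ds}E\{h(X)\mid S=s\}=\sum_{j=1}^J\pi_j\,E\Big\{\frac{\partial_jh(X)}{\partial_jS(X)}\,\Big|\,S=s\Big\}\tag{2}$$

for all Lipschitz $h$. The left side is the slope that an epidemiologist reports. The right side is the average effect of an explicit intervention, in which each person draws the fraction $\pi_j$ of each new point from component $j$. Our main result is that, under the density condition above, (2) has a unique increasing solution on the standard normal scale.

Section 2 gives the setting and earlier work. Section 3 constructs and estimates the score in one population. Section 4 gives common scores for several populations, under bounded density ratios and additive population effects. Section 5 contains examples and counterexamples, and Section 6 discusses limitations. Technical details are in the Appendix.

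## 2 Scores and Component Effects

### 2.1 Model

The exposure $X$ has a density $f$ on $(0,1)^J$. A function is *increasing* if it is Borel and nondecreasing in each coordinate. Such a function has finite partial derivatives at almost every point where it is finite. A *score* is an increasing function $S$ such that, almost surely, $S(X)$ is finite and $\partial_jS(X)>0$ for all $j$. The shares $\pi_1,\ldots,\pi_J$ are fixed throughout.

For an outcome with $E(Y\mid X)=h(X)$, define

$$\mu_h(s)=E\{h(X)\mid S(X)=s\},\qquad \Delta_Sh=\sum_{j=1}^J\pi_j\,\partial_jh/\partial_jS .$$

The score is *exact* if, for every Lipschitz $h$, the curve $\mu_h$ has a locally absolutely continuous version satisfying (2) at almost every $s$. There may be any number of outcomes, with any dependence among them. When there is no confounding, $h$ is the causal risk function and $\Delta_Sh$ is a causal effect.

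**Remark 1** Equation (2) is unchanged by a smooth relabeling of the score with positive derivative, so a scale must be chosen. In one population we require $S(X)$ to be standard normal. The equation is also unchanged by such relabelings of the separate components.

### 2.2 Earlier Work

Earlier work mostly fixes the score and asks what its curve means. Efron (1965) proved that the sum of independent log-concave components gives a monotone curve for every increasing $h$. Saumard and Wellner (2018) gave conditions for the same property with two dependent components. VanderWeele and Hernán (2013) interpreted coarsened treatments through their underlying versions. Caetano et al. (2025) showed that marginal effects of an aggregated treatment have nonunique and possibly negative weights, even under randomization, and proposed other estimands. We keep the usual estimand, prescribe its weights, and solve for the score.

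For $J=1$, the representation of a regression coefficient as an average derivative is due to Yitzhaki (1996). For normal $X$ and linear scores, our criterion below reduces to the logarithmic criterion for risk-parity portfolios (Maillard et al., 2010).

Variations within a cone of monotone functions generally give only inequalities, as in the Lorentzian calculus of Beran et al. (2024). Equality in (2) requires variations of both signs. We obtain them from a lower bound on the increments of the score. Its proof adapts the two-point maximum principle (Ishii and Lions, 1990; Andrews and Clutterbuck, 2011) to ordered pairs on a grid.

## 3 Estimating Procedure

The procedure uses only the exposures $X_1,\ldots,X_n$.

**Step 1.** Estimate $f$ by a Lipschitz density $\widehat f$ that is bounded away from zero.

**Step 2.** Divide the cube into $N^J$ equal cells. Let $p(x)$ be the probability under $\widehat f$ of the cell with center $x$, and let $e_j$ be the step of length $1/N$ along axis $j$. Maximize

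$$L_N(u)=\sum_{j=1}^J\pi_j\sum_xp(x)\log\{u(x+e_j)-u(x)\}-\frac12\sum_xp(x)u(x)^2\tag{3}$$

over strictly increasing functions on the grid, omitting terms for which $x+e_j$ is outside it. Regard the maximizer $u_N$ as a step function, and let $N\to\infty$.

The next two theorems identify the limit and bound the effect of Step 1.

**Theorem 1** *Suppose that $\log f$ is Lipschitz on $(0,1)^J$, with constant $\Lambda$ as in Condition (C1) of Appendix A.2.*

*(a) There is an exact, standard normal score $S_f$, and it is unique almost everywhere.*

*(b) There is $c>0$, depending only on $J$, $\Lambda$ and the shares, such that $S_f(y)-S_f(x)\ge c\|y-x\|_1$ whenever $x\le y$.*

*(c) The maximizers of (3), computed with $f$, converge to $S_f$ in $L_2(f)$.*

**Theorem 2** *The map $f\mapsto S_f$ extends to all densities on $(0,1)^J$, with the following properties.*

*(a) Under $f$, $S_f$ is a standard normal score. For bounded increasing $h$, (2) holds with "$\ge$" in place of "$=$", in the sense of distributions.*

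*(b) For any densities $f$ and $g$, with $\delta^2=\int(\sqrt f-\sqrt g)^2$,*

$$\int f\min\{(S_f-S_g)^2,1\}\le C\delta^2\log(3/\delta^2).\tag{4}$$

*The constant $C$ depends on neither the dimension, the shares nor the densities.*

*(c) Let $f$ satisfy (C1), and let the $X_i$ be independent with density $f$. Let $\widehat f$ be within Hellinger distance $n^{-1/2}$ of the histogram with $\lceil n^{1/(J+2)}\rceil$ bins per axis. Then the left side of (4), with $g=\widehat f$, has expectation $O(n^{-2/(J+2)}\log n)$.*

**Remark 2** A full grid is impractical for large $J$, but a restricted identity is cheap. Let $\mathcal B$ be a finite-dimensional space of $C^1$ functions that contains the affine functions, such as additive splines. Suppose that $\sum_iu(X_i)^2$ is positive definite on $\mathcal B$, and let $\widehat u$ maximize

$$\sum_{i=1}^n\Big\{\sum_j\pi_j\log\partial_ju(X_i)-u(X_i)^2/2\Big\}.$$

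The first-order condition is $\sum_i\widehat u(X_i)h(X_i)=\sum_i\Delta_{\widehat u}h(X_i)$ for $h\in\mathcal B$. Taking $h=1$ and $h=\widehat u$ shows that $\widehat u$ has sample mean zero and variance one. Hence, for every risk function in $\mathcal B$, the least squares slope on $\widehat u$ is conditionally unbiased for the sample mean of $\Delta_{\widehat u}h$.

## 4 Generalizations

### 4.1 Multiple Populations, Adjusted Trend

Let the random vector $Z$, with law $\nu$, contain the population label and any confounders. Theorem 1 can be applied within each population, but the formula for the score then varies with the population. We now require one formula $S(x)$ that does not involve $Z$. The outcomes are assumed to satisfy

$$E(Y\mid X,Z)=h(X)+a(Z),\tag{5}$$

where $h$ and $a$ are bounded, unknown, and specific to the disease. The least squares coefficient of $S$, after nonparametric adjustment for $Z$, is

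$$\beta=E\{\mathrm{cov}(Y,S\mid Z)\}/E\{\mathrm{var}(S\mid Z)\}.$$

**Theorem 3** *Suppose that $\log f$ is Lipschitz and that $f(x\mid z)/f(x)$ is bounded away from zero and infinity, as in (C1) and (C2). Up to null sets, there is exactly one score $S(x)$ with mean zero and $E\{\mathrm{var}(S\mid Z)\}=1$ such that*

$$\beta=\sum_{j=1}^J\pi_jE\{\partial_jh(X)/\partial_jS(X)\}$$

*for every outcome satisfying (5) with Lipschitz $h$.*

### 4.2 Multiple Populations, Standardized Curve

The adjusted counterpart of the whole curve is the directly standardized risk

$$\theta(s)=\int E(Y\mid S=s,Z=z)\,\nu(dz).$$

Standardization reweights the data by stabilized inverse probability weights (Robins et al., 2000), and these depend on the score. The score must therefore suit a population that it itself defines. The uniqueness and stability established above allow a fixed-point argument.

**Theorem 4** *Let $f$ be any density, and suppose that $f(x\mid z)/f(x)$ is bounded away from zero and infinity, as in (C2). There are a score $S(x)$ and a random path $(\xi_s)_{s\in\mathbb R}$ of diets, both constructed from the law of $(X,Z)$ alone, with the following properties.*

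*(a) Every component of $\xi_s$ is nondecreasing in $s$. For almost every $s$, $S(\xi_s)=s$ almost surely.*

*(b) For every outcome satisfying (5), $\theta(s)=Eh(\xi_s)+Ea(Z)$ at almost every $s$.*

*(c) If also $h$ is increasing, then $\theta'(s)\ge E\{\Delta_Sh(\xi_s)\}\ge0$ in the sense of distributions.*

Thus, under (5) and without unmeasured confounding, standardized contrasts are effects of an intervention that worsens no component for anyone. The intervention is the same for all diseases.

## 5 Examples

### 5.1 Dietary Score Example

Consider the working model $X\sim\mathrm{Normal}(0,\Sigma)$ and a weighted sum $S=w^{\rm T}X$, with $w_j>0$ and $w^{\rm T}\Sigma w=1$. The vector $X-\Sigma wS$ is independent of $S$. Direct differentiation then gives (2), with the possibly negative shares $w_j(\Sigma w)_j$.

Take $\Sigma$ from Table S.1 of Ma et al. (2017). Equal weights give sodium a share of $-0.08$ for men and $-0.07$ for women. Relative weights of 4 for sodium, 2 for meat and beans, and 1 for the rest make all 12 shares positive in both groups. These figures refer to standardized components and use only the published correlations.

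### 5.2 Limits of the Results

Outside the normal model, reweighting a sum may not suffice. The next theorem shows this, and also shows that (C1) in Theorem 1 and additivity in Theorem 4 cannot simply be removed.

**Theorem 5** *Let $J=2$.*

*(a) There is a density satisfying (C1) under which every nonzero weighted sum is negatively correlated with some increasing Lipschitz function.*

*(b) There is a density, vanishing on part of the square, that has no exact standard normal score.*

*(c) There are two populations, each satisfying (C1), with the following property. For every common score, some bounded increasing $h$ has a curve that fails to be nondecreasing in one of the populations.*

In (c), a risk equal to $h$ in that population and constant in the other also has a standardized curve that fails to be nondecreasing.

## 6 Discussion

A single diet score is usually justified by supposing that all diseases depend on diet through it. Under (C1), Theorem 1 gives a justification that needs no such model. Diseases may disagree about which components matter, and even about their signs, while the slope for each still measures the effect of one stated intervention.

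Several questions remain. We have not proved uniqueness in Theorem 4, or equality in its part (c). The rate in Theorem 2 is not claimed to be optimal, and we do not compare the predictive power of our score with that of (1). The HEI-2005 components have atoms, so the theory would have to be applied to underlying continuous intakes. Measurement error and unmeasured confounding are not addressed.

## Appendix

### A.1 Notation and Definitions

Increasing functions may take the values $\pm\infty$, and $0\cdot\infty=0$. Let $\mathcal C$ be the set of increasing $h$ with $Eh(X)^2<\infty$. Let $\varphi$ be the standard normal density, and let $\pi_*=\min_j\pi_j$.

To treat Theorems 1 and 3 together, define

$$\langle g,h\rangle=E[\mathrm{cov}\{g(X),h(X)\mid Z\}]+Eg(X)\,Eh(X).$$

One population corresponds to constant $Z$, and then $\langle g,h\rangle=E(gh)$. Call a score $S\in\mathcal C$ a *solution* if $\langle S,S\rangle\le1$ and

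$$\langle S,h\rangle\ge E\Delta_Sh\tag{A.1}$$

for all increasing $h\in C^1(\mathbb R^J)$.

### A.2 Regularity Conditions

(C1) $|\log f(x)-\log f(y)|\le\Lambda\|x-y\|_1$ for all $x,y\in(0,1)^J$.

(C2) Given $Z=z$, $X$ has density $f(x)\kappa(x,z)$, where $\kappa$ is Borel and $M^{-1}\le\kappa\le M$.

Both conditions hold if $Z$ labels finitely many populations that each satisfy (C1). For constant $Z$, (C2) holds with $M=1$. Under (C2), $\mathrm{var}(h\mid Z)\ge M^{-1}\mathrm{var}(h)$, so

$$M^{-1}Eh^2\le\langle h,h\rangle\le Eh^2.\tag{A.2}$$

### A.3 Proof of Theorem 1

The proof uses three lemmas. The third contains the main estimate.

**Lemma 1** *Let $f$ be any density, assume (C2), and let $S$ be a solution.*

*(a) Inequality (A.1) holds for all $h\in\mathcal C$. Also $ES=0$, $\langle S,S\rangle=1$, and $S$ is almost surely unique.*

*(b) If $Z$ is constant, then $S$ is standard normal. For bounded increasing $h$, $\mu_h'(s)\ge E(\Delta_Sh\mid S=s)$ in the sense of distributions.*

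*Proof of Lemma 1.* (a) First let $h$ be bounded and increasing. Compose it with the projection onto $[\epsilon,1-\epsilon]^J$, and convolve with a standard mollifier $\eta_\epsilon$. The result $h^\epsilon$ is smooth and increasing, and converges to $h$ boundedly almost everywhere.

At a fixed interior point and for small $\epsilon$, Fatou's lemma for difference quotients gives $\partial_jh^\epsilon\ge(\partial_jh)*\eta_\epsilon$. Thus $\liminf\partial_jh^\epsilon\ge\partial_jh$ almost everywhere, and Fatou's lemma gives (A.1) for $h$. Truncation extends it to $\mathcal C$.

Taking $h=\pm1$ gives $ES=0$, and taking $h=S$ gives $\langle S,S\rangle=1$. If $T$ is another solution, then

$$2\langle S,T\rangle\ge\sum_j\pi_jE(\partial_jT/\partial_jS+\partial_jS/\partial_jT)\ge2.$$

Hence $\langle S-T,S-T\rangle\le0$, and $S=T$ by (A.2).

(b) Let $\phi\ge0$ be in $C_c^1(\mathbb R)$, and let $C>\|\phi'\|_\infty\|h\|_\infty$. The map $(s,t)\mapsto Cs+\phi(s)t$ is increasing for $|t|\le\|h\|_\infty$, so $CS+\phi(S)h\in\mathcal C$. Apply (A.1) to this function and use $ES^2=1$ to get

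$$E[\{S\phi(S)-\phi'(S)\}h]\ge E\{\phi(S)\Delta_Sh\}.\tag{A.3}$$

Write $\phi=\psi/\varphi$, so that $s\phi-\phi'=-\psi'/\varphi$. With $h=\pm1$, (A.3) gives $E\{\psi'(S)/\varphi(S)\}=0$ for nonnegative $\psi\in C_c^1$, and hence for all $\psi\in C_c^1$. The law of $S$, divided by $\varphi$, therefore has zero derivative, and $S$ is standard normal. This is Stein's characterization. Now (A.3) reads

$$-\int\psi'(s)\mu_h(s)\,ds\ge\int\psi(s)E(\Delta_Sh\mid S=s)\,ds,\tag{A.4}$$

as required. ∎

**Lemma 2** *(a) Every sequence of increasing functions on $(0,1)^J$ has a subsequence converging almost everywhere to an increasing function.*

*(b) Let $g_n$ and $g$ be nondecreasing on $(0,1)$. Let $w_n$ and $w$ be finite, nonnegative and measurable, and let them vanish almost everywhere on the sets where $g_n$ and $g$, respectively, are infinite. If $g_n\to g$ and $w_n\to w$ almost everywhere, then*

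$$\int w/g'\le\liminf\int w_n/g_n',$$

*where a ratio with zero numerator is zero.*

*Proof of Lemma 2.* (a) This is Helly's argument. Extract a subsequence converging at all rational points. Let $\overline S(x)$ be the infimum of the limit over rational points strictly above $x$ in every coordinate, and let $\underline S(x)$ be the supremum over those strictly below. All limit points at $x$ lie between these values. Since $\overline S(x)\le\underline S(x+t\mathbf 1)$ for $t>0$, the two functions differ at only countably many points of each diagonal line. Hence they agree almost everywhere.

(b) Let $I$ be the interior of the interval where $g$ is finite, and let $\chi\ge0$ be continuous with compact support in $I$. For large $n$,

$$w_n/g_n'\ge2(w_n\chi)^{1/2}-\chi g_n',\qquad \int\chi g_n'\le\int\chi\,dg_n\to\int\chi\,dg.$$

By Fatou's lemma, the lower limit in (b) is at least $2\int(w\chi)^{1/2}-\int\chi\,dg$. Approximation in $L_1(dx+dg)$ extends this to bounded Borel $\chi\ge0$ with compact support in $I$.

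Take $\chi=\min\{w/(g')^2,r\}$ on a compact subinterval, but set it to zero on a Lebesgue null set carrying the singular part of $dg$. Let $r\to\infty$ and let the subinterval increase to $I$. Monotone convergence gives (b). ∎

**Lemma 3** *Under (C1) and (C2), there is a solution $S$ such that $S(x)-c\sum_jx_j$ is increasing, where*

$$\gamma=(1+3\Lambda)/\pi_*,\qquad c=e^{-\gamma J}/(J+2M^{3/2}).$$

*It is the $L_2(f)$ limit of the maximizers of (3), with the last term replaced by $-\langle u,u\rangle/2$.*

*Proof of Lemma 3.* Let $N\ge\max(2,\Lambda)$, and put $\lambda=\Lambda/N$.

*The grid equation.* The criterion is strictly concave. By (A.2), it tends to $-\infty$ at infinity, and it also does so at the boundary of its domain. It thus has a unique maximizer $u$. For every grid function $h$,

$$\langle u,h\rangle=\sum_j\pi_j\sum_xp(x)\frac{h(x+e_j)-h(x)}{u(x+e_j)-u(x)}.\tag{A.5}$$

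In particular, $Eu=0$ and $\langle u,u\rangle\le1$. Let $R(x)$ be the conditional mean of $E(u\mid Z)$ given that $X$ is in cell $x$. Then $|R|\le ME|u|\le M^{3/2}$. Taking $h$ to be the indicator of that cell gives

$$u(x)-R(x)=\sum_j\pi_jA_j(x),\qquad A_j(x)=\frac{r_j(x)}{D_j^-(x)}-\frac1{D_j^+(x)}.\tag{A.6}$$

Here $D_j^+(x)=u(x+e_j)-u(x)$, $D_j^-(x)=u(x)-u(x-e_j)$, and $r_j(x)=p(x-e_j)/p(x)$. A fraction is omitted if it involves a point outside the grid. By (C1), $e^{-\lambda}\le r_j\le e^\lambda$. Also $e^\lambda-e^{-\lambda}\le3\lambda$.

*The two-point estimate.* Put $d_m=(c/N)e^{\gamma m/N}$ and $\Psi_m=d_1+\cdots+d_m$, with $\Psi_0=0$. We claim that

$$u(y)-u(x)-\Psi_{N\|y-x\|_1}\ge0\quad\text{for all grid points }x\le y.\tag{A.7}$$

Suppose instead that the left side has a negative minimum at $(x,y)$. Let $m=N\|y-x\|_1$, so that $1\le m<JN$.

If $x_j<y_j$, moving either point by $\pm e_j$ preserves their order. Whenever the moved point is in the grid, minimality gives

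$$D_j^-(y)\le d_m,\qquad D_j^+(x)\le d_m,\qquad D_j^+(y)\ge d_{m+1},\qquad D_j^-(x)\ge d_{m+1}.$$

The first two moves are always available. Omitting the fractions for the last two only increases $A_j(y)-A_j(x)$. Therefore

$$A_j(y)-A_j(x)\ge\frac{1+e^{-\lambda}}{d_m}-\frac{1+e^{\lambda}}{d_{m+1}}\ge\frac{\gamma/N-3\lambda}{d_{m+1}}.$$

If $x_j=y_j$, the same fractions are present in $A_j(x)$ and $A_j(y)$. Moving both points up gives $D_j^+(y)\ge D_j^+(x)$, so the second fractions contribute a nonnegative amount to the difference. Moving both down gives $D_j^-(y)\le D_j^-(x)$, and moving only $x$ down gives $D_j^-(x)\ge d_{m+1}$. The first fractions, if present, thus contribute at least $\{r_j(y)-r_j(x)\}/D_j^-(x)$. Hence

$$A_j(y)-A_j(x)\ge-3\lambda/d_{m+1}.$$

At least one coordinate has $x_j<y_j$. Subtracting (A.6) at the two points gives

$$u(y)-u(x)+2M^{3/2}\ge\frac{\pi_*\gamma-3\Lambda}{Nd_{m+1}}\ge\frac{e^{-\gamma J}}c=J+2M^{3/2}.$$

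But $u(y)-u(x)<\Psi_m\le Jce^{\gamma J}\le J$, a contradiction. This proves (A.7). In particular, $u(x)-c\sum_jx_j$ is increasing on the grid.

*Passage to the limit.* By Lemma 2(a) and (A.2), a subsequence of the step functions $u_N$ converges almost everywhere and weakly in $L_2(f)$. Its limit $S$ can be chosen so that $S-c\sum_jx_j$ is increasing, and $\langle S,S\rangle\le1$. Since $f>0$, $S$ is finite on the open cube.

Let $h\in C^1(\mathbb R^J)$ be increasing, and apply (A.5) to its grid values. The left side tends to $\langle S,h\rangle$. For the $j$th term on the right, interpolate $u_N$ linearly between cell centers along axis $j$, keeping it constant on the end half-cells. Call the result $\widetilde u_N$.

The inner sum in (A.5) equals $\int w_N/\partial_j\widetilde u_N$. Here $w_N=N^{J+1}p(x)\{h(x+e_j)-h(x)\}$ on cell $x$ shifted by $e_j/2$, and $w_N=0$ on the end half-cells. Almost everywhere, $\widetilde u_N\to S$ and $w_N\to f\partial_jh$. Lemma 2(b) on each line, followed by Fatou's lemma over lines, gives (A.1).

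Thus $S$ is a solution. By Lemma 1 it is unique, so the whole sequence converges weakly. Since $\langle u_N,u_N\rangle\le1=\langle S,S\rangle$, the convergence is strong. ∎

To prove Theorem 1, take $Z$ constant and let $S_f=S$ be the solution in Lemma 3. Parts (b) and (c) follow at once, and $S$ is standard normal by Lemma 1.

Let $h$ be any Lipschitz function, and let $\phi\in C_c^1(\mathbb R)$. By part (b), there is $C$ such that, for $x\le y$,

$$|\phi\{S(y)\}h(y)-\phi\{S(x)\}h(x)|\le C\{S(y)-S(x)\}.$$

Hence both $CS+\phi(S)h$ and $CS-\phi(S)h$ belong to $\mathcal C$. Applying (A.1) to both gives equality in (A.3) and (A.4). Since $\Delta_Sh$ is bounded, $\mu_h$ has a Lipschitz version satisfying (2). So $S$ is exact.

Conversely, let $T$ be an exact standard normal score, and let $h\in C^1(\mathbb R^J)$ be increasing, with curve $\mu$ relative to $T$. Normal integration by parts gives $E(Th)=E\mu'(T)=E\Delta_Th$. Thus $T$ is a solution, and $T=S$ by Lemma 1. ∎

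### A.4 Proof of Theorem 2

Throughout, $Z$ is constant.

(a) Choose densities $f_n$ satisfying (C1) that converge to $f$ in $L_1$ and almost everywhere. Along a subsequence, their solutions $S_n$ converge almost everywhere to an increasing $S$. Fatou's lemma gives $\int fS^2\le1$.

The functions $\sqrt{f_n}S_n$ are bounded in $L_2$, so they converge weakly to $\sqrt fS$ on $\{f>0\}$. For increasing $h\in C^1(\mathbb R^J)$, also $\sqrt{f_n}h\to\sqrt fh$ in $L_2$. Hence $\int f_nS_nh\to\int fSh$. Lemma 2(b) along lines, with $w_n=f_n\partial_jh$, now gives (A.1).

Taking $h=x_j$ shows that $\partial_jS>0$ almost surely. Thus $S$ is a solution, which we call $S_f$, and Lemma 1 gives (a).

(b) Put $S=S_f$, $T=S_g$, $d=S-T$ and $\tau=\tanh$. Almost everywhere on $\{f+g>0\}$, at least one of $S$ and $T$ is finite, so $d$ is defined.

The map $(s,t)\mapsto s+\tau(t-s)$ is increasing. Therefore $h=S+\tau(T-S)$, set equal to $S$ where $S$ is infinite, is increasing and square integrable under $f$. Almost surely under $f$,

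$$\Delta_Sh\ge1-\tau'(d)+\tau'(d)\,\Delta_ST\;I(g>0).$$

Lemma 1(a) gives

$$\int fS\tau(d)\le\int f\tau'(d)-\int_{fg>0}f\tau'(d)\Delta_ST.$$

Add the same inequality with $(f,S)$ and $(g,T)$ interchanged. Since $f\Delta_ST+g\Delta_TS\ge2\sqrt{fg}$ and $0\le\tau'\le1$,

$$\int\tau(d)(fS-gT)\le\delta^2.\tag{A.8}$$

Let $r=|\sqrt f-\sqrt g|$ and $q=\min(f,g)$. Let $U=S$ where $f\ge g$, and $U=T$ elsewhere. Then $fS-gT=qd+(f-g)U$ and $|f-g|=r^2+2r\sqrt q$. Using $\tau(d)^2\le d\tau(d)$,

$$|\tau(d)(f-g)U|\le r^2(|U|+2U^2)+qd\tau(d)/2.$$

Thus (A.8) implies

$$\tfrac12\int qd\tau(d)\le\delta^2+\int r^2(|U|+2U^2).$$

Since $r^2\le\max(f,g)$, normality gives $\int r^2\exp(U^2/4)\le2\sqrt2<3$. Jensen's inequality for the density $r^2/\delta^2$ then gives $\int r^2U^2\le4\delta^2\log(3/\delta^2)$. Finally, $d\tau(d)\ge\tau(1)\min(d^2,1)$, $f\le2q+2r^2$ and $\delta^2\le2$. These inequalities yield (4).

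(c) Use $B$ bins per axis. Under (C1), the squared Hellinger distance between $f$ and its binned version is $O(B^{-2})$. The expected squared distance from the binned version to the histogram is at most $\sum_xE\{\widehat p(x)-p(x)\}^2/p(x)\le B^J/n$. Hence $E\delta^2=O(n^{-2/(J+2)})$. Apply (4) and the concavity of $t\log(3/t)$. ∎

### A.5 Proof of Theorem 3

Let $S$ be the solution in Lemma 3. By Lemma 1, $ES=0$ and $E\{\mathrm{var}(S\mid Z)\}=1$, so (5) gives $\beta=\langle S,h\rangle$. For Lipschitz $h$ and large $C$, both $CS+h$ and $CS-h$ belong to $\mathcal C$. Applying (A.1) to them gives $\beta=E\Delta_Sh$.

Any score with the stated properties is a solution, so uniqueness follows from Lemma 1. ∎

### A.6 Proof of Theorem 4

*Scaling.* We first recall the contraction argument for matrix scaling (Birkhoff, 1957; Franklin and Lorenz, 1989), in the form needed here. Write $\nu(b)=\int b\,d\nu$, and define

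$$\mathbb K=\{k\in L_1(\nu):M^{-1}\le k\le M\},\qquad \mathbb B=\{b:\nu(b)=1,\ M^{-2}\le b\le M^2\}.$$

Let $W$ be the Wasserstein distance of order one for probabilities on $\mathbb K$, with the $L_1(\nu)$ metric. For such a probability $q$, define $\mathcal T_q:\mathbb B\to\mathbb B$ by

$$\mathcal T_qb\ \propto\ \Big\{\int\frac{k}{\nu(kb)}\,q(dk)\Big\}^{-1}.$$

Give $\mathbb B$ the complete metric $\mathrm{osc}\log(b/b')$, where osc is the essential supremum minus the essential infimum.

Let $b_t=b^t(b')^{1-t}$. The derivative of $\log\nu(kb_t)$ in $t$ is the mean of $\log(b/b')$ under the density $kb_t/\nu(kb_t)$. For every $k$, this density is at least $M^{-2}b_t/\nu(b_t)$. The oscillation over $k$ of $\log\{\nu(kb)/\nu(kb')\}$ is therefore at most $(1-M^{-2})\,\mathrm{osc}\log(b/b')$. Taking reciprocals and averaging do not increase this oscillation, so $\mathcal T_q$ is a contraction, uniformly in $q$.

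Its fixed point $b_q$ satisfies

$$b_q\int\frac{k}{\nu(kb_q)}\,q(dk)=1,\tag{A.9}$$

where integration against $\nu$ identifies the constant. Each iterate $\mathcal T_q^m1$ is Lipschitz in $q$, from $W$ to $L_1(\nu)$, because all denominators are bounded away from zero. The iterates converge uniformly in $q$, so $q\mapsto b_q$ is uniformly continuous.

*The map.* Let $\mathcal G$ be the closed convex set of densities with $M^{-2}f\le g\le M^2f$. For $g\in\mathcal G$, let $Q_s^g$ be the law of $X$ given $S_g(X)=s$ when $X$ has density $g$. Let $q_s^g$ be its image under $x\mapsto\kappa(x,\cdot)$. Put $B_g(s,\cdot)=b_{q_s^g}$, and define the density

$$\mathcal F(g)(x)\ \propto\ f(x)\int\kappa(x,z)B_g\{S_g(x),z\}\,\nu(dz).$$

The integral lies in $[M^{-1},M]$, so $\mathcal F$ maps $\mathcal G$ into itself.

*Compactness.* A Lipschitz function $h$ is a difference of two bounded increasing functions. By Theorem 2(a) and Helly's theorem, the curves $s\mapsto\int h\,dQ_s^g$, for $g\in\mathcal G$, form a relatively compact set in $L_1(\varphi)$. The same holds for bounded Borel $h$, because replacing $h$ by $\widetilde h$ changes each curve by at most $M^2\int f|h-\widetilde h|$ in that norm.

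Given $\epsilon>0$, approximate $\kappa$ within $\epsilon$ in $L_1(f\otimes\nu)$ by a $\mathbb K$-valued function that is constant on the cells $A_i$ of a finite Borel partition. For $g,g'\in\mathcal G$,

$$\int W(q_s^g,q_s^{g'})\varphi(s)\,ds\le2M^2\epsilon+M\sum_i\int|Q_s^g(A_i)-Q_s^{g'}(A_i)|\varphi(s)\,ds.\tag{A.10}$$

Take any sequence $g_n\in\mathcal G$. By a diagonal argument, along a subsequence the curves $Q_s^{g_n}(A_i)$ converge for all the partitions with $\epsilon=1,1/2,\ldots$. By (A.10) and uniform continuity, $B_{g_n}$ converges in $L_1(\varphi\otimes\nu)$ to some $B$. By Lemma 2(a), we may also assume that $S_{g_n}\to S$ almost everywhere.

Under $f$, the laws of all the $S_{g_n}$, and hence of $S$, have densities at most $M^2\varphi$. Approximating $B$ by bounded continuous maps from $\mathbb R$ to $L_1(\nu)$ therefore shows that

$$B_{g_n}\{S_{g_n}(x),z\}\to B\{S(x),z\}\quad\text{in }L_1(f\otimes\nu).$$

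Thus $\mathcal F(g_n)$ converges in $L_1$ along the subsequence, and $\mathcal F(\mathcal G)$ is relatively compact.

*Continuity.* Suppose in addition that $g_n\to g$ in $L_1$. Then $S=S_g$ almost surely, by (4). For bounded continuous $\psi$,

$$\int\psi(s)Q_s^{g_n}(A_i)\varphi(s)\,ds=\int_{A_i}g_n\psi(S_{g_n})\to\int_{A_i}g\psi(S_g).$$

This identifies the limiting curves as $Q_s^g(A_i)$. By (A.10), $B=B_g$, so the subsequential limit is $\mathcal F(g)$. Hence $\mathcal F$ is continuous.

*The fixed point.* Schauder's theorem states that a continuous map of a nonempty closed convex subset of a Banach space into a compact subset of itself has a fixed point. Let $g=\mathcal F(g)$, and write $S$, $B$ and $Q_s$ for the associated objects.

Let $P$ be the law of $(X,Z)$, and define a probability $P^*$ by $dP^*/dP\propto B\{S(X),Z\}$. Under $P^*$, $X$ has density $g$. The density of $Z$ given $S=s$, relative to $\nu$, is

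$$B(s,z)\int\frac{\kappa(x,z)}{\nu\{\kappa(x,\cdot)B(s,\cdot)\}}\,Q_s(dx)=1,$$

by (A.9). Also, $dP^*/dP$ is a positive function of $(S,Z)$, so $X$ has the same law given $(S,Z)$ under $P^*$ and $P$. Consequently, for almost every $s$,

$$Q_s=\int P(X\in\cdot\mid S=s,Z=z)\,\nu(dz).$$

Under (5), this gives $\theta(s)=\int h\,dQ_s+Ea(Z)$. Since $g$ and $f$ have the same null sets, $S$ is a score under $f$.

*The path.* By Theorem 2(a), $\int h\,dQ_s$ has a nondecreasing version for every bounded increasing $h$. Replace $Q_s$ by the weak limit on $[0,1]^J$ of $\epsilon^{-1}\int_s^{s+\epsilon}Q_t\,dt$ as $\epsilon\downarrow0$. The limit exists because differences of continuous increasing functions are dense in $C([0,1]^J)$. It agrees with $Q_s$ for almost every $s$, and it is stochastically increasing in $s$.

Kamae and Krengel (1978) proved that a stochastically increasing family of laws indexed by $\mathbb R$, on a compact metric space with a closed partial order, is the family of marginals of a process with nondecreasing paths. Let $\xi$ be that process. Parts (a) and (b) follow because $\xi_s$ has law $Q_s$. Part (c) is Theorem 2(a) applied to $g$. ∎

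### A.7 Proof of Theorem 5

(a) Take the uniform density on three small closed squares with noncollinear centers, such that points of different squares are never comparable. For each square there is an increasing Lipschitz $h_i$ that equals one on it and zero on the other two.

For $w\ne0$, the three means of $w^{\rm T}X$ are not all equal, so $\min_i\mathrm{cov}(h_i,w^{\rm T}X)<0$. By compactness, this is uniform over $\|w\|=1$. It therefore persists for all densities close in $L_1$, and these include densities satisfying (C1).

(b) Take the uniform density on two separated squares, one above the other in both coordinates. Let $h$ be Lipschitz, zero on the lower square and one on the upper. Then $\Delta_Sh=0$ almost surely, so exactness makes $\mu_h$ constant. Thus $S$ has the same law on both squares. Being increasing, it is almost surely constant, which contradicts normality.

(c) Rescale the square to $(0,6)^2$. Let population $k$ be uniform on $A_k\cup B_k$, where

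$$A_1=(0,1)\times(4,5),\quad B_1=(5,6)\times(1,2),\quad A_2=(1,2)\times(5,6),\quad B_2=(4,5)\times(0,1).$$

In each population the increasing functions $I(x_1>3)$ and $I(x_2>3)$ sum to one. If an increasing $S$ gives both of them nondecreasing curves, the curves are constant, and $S$ has the same law on $A_k$ and $B_k$. But $A_1$ lies below $A_2$, and $B_2$ lies below $B_1$. Hence $S$ is almost surely constant under the mixture of the two populations.

Now approximate both densities in $L_1$ by densities satisfying (C1). Suppose that each approximating pair had a common score giving nondecreasing curves to all bounded increasing $h$. Transform each score to be uniform under its equal mixture. By Lemma 2(a), a subsequence converges almost everywhere, and the limit $S$ is uniform under the limiting mixture.

A curve is nondecreasing exactly when

$$E\{h\psi_1(S)\}E\psi_2(S)\le E\{h\psi_2(S)\}E\psi_1(S)$$

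for all continuous $\psi_1,\psi_2\ge0$ with the support of $\psi_1$ to the left of that of $\psi_2$. These inequalities pass to the limit in each population. So $S$ is almost surely constant, a contradiction. ∎
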